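\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}

\title{Subpolynomially Many Blind Pursuers Capture an Informed Evader in
Subexponential Expected Time on Graphs of Bounded Genus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Searchers often cannot sense an intruder who can watch them. We study this
situation in the one-sided partially observable pursuit-evasion game of
Hor\'ak and Bo\v{s}ansk\'y, played on a connected graph where both players
move at the same speed and may wait. On planar graphs, known methods give an
exponential bound on the expected capture time with three pursuing units, and
a polynomial bound with order $\sqrt n$ units. We prove that $n^{o(1)}$ blind
units capture the evader in expected time $\exp(n^{o(1)})$ on every
$n$-vertex planar graph, and on every graph embeddable in a fixed surface.
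The result follows from a deterministic strategy that observes the evader only
$n^{o(1)}$ times. It rests on two facts: (1) a closely followed evader is soon
surrounded unless she runs along nearly shortest paths, and (2) against such a
runner, a long path can be guarded by blocking a few short paths for a short
time.
\end{abstract}

\section{Introduction}
In many search and security tasks the searchers have poor sensors and do not
know what the intruder can see. Hor\'ak and Bo\v{s}ansk\'y~\cite{HB} model the
worst case as a game on a graph. The \emph{pursuer} controls several units and
observes nothing until capture, while the \emph{evader} always knows where
his units are. They give a value iteration algorithm that converges to the
discounted value for a given graph and a given team. Such an algorithm does
not tell us how large a team is needed, or what it can guarantee, over a whole
class of environments.

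We address this question for planar environments. A pursuer who sees the evader
needs only three units there, because one unit can guard a shortest path by
mirroring her moves~\cite{AF}. A blind pursuer can imitate this by guessing
every move, which leads to an exponential bound. He can also occupy whole
separators, which takes order $\sqrt n$ units. We show that both costs can be
avoided at once.

\begin{theorem}\label{thm:main}
Fix $g\ge0$. Let $G$ be a connected graph with $n\ge4$ vertices and Euler genus
at most $g$, on which the players may wait. From any initial positions and
against every evader, a blind pursuer can achieve
\begin{enumerate}
\item[(a)] expected capture time at most $2^N$ with
$N=2^{O((\log n)^{2/3}(\log\log n)^{1/3})}$ units;
\item[(b)] for each fixed $\varepsilon>0$, expected capture time
$2^{O(n^\varepsilon)}$ with $2^{O(\sqrt{\log n\log\log n})}$ units.
\end{enumerate}
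The implied constants depend only on $g$ and, in (b), on $\varepsilon$.
\end{theorem}

Planar graphs are the case $g=0$. Nothing is assumed about degrees, diameter or
the growth of balls. By Jensen's inequality, an expected capture time of at most
$T$ gives the game of~\cite{HB} with discount factor $\gamma$ a value of at
least $\gamma^T$ at every belief. We do not claim that the bounds are optimal.

The proof has three parts. (1) We reduce the problem to guarding a shortest path
with few observations of the evader (Section~\ref{sec:looks}). (2) We show how a
few guards for short paths can replace a guard for a long path while the evader
runs almost straight (Section~\ref{sec:lap}). This is the main step. (3) We show
that she has only a few such runs before she is surrounded, which allows an
induction on the length of the path (Section~\ref{sec:scale}). The proofs of the
geometric lemmas are in the Appendix.

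\subsection{Related Work}
The algorithm of~\cite{HB} was later developed into solvers for general
one-sided partially observable stochastic games~\cite{HBKK}. These treat one
instance at a time, whereas we bound the outcome on a class of graphs.

Closest to our question is the work on invisible robbers. Isler and
Karnad~\cite{IK} showed that a blind randomized cop wins on every cop-win graph,
and that losing visibility can increase the capture time exponentially.
Kehagias, Mitsche and Pra{\l}at~\cite{KMP} studied the expected capture time
when the team size equals the cop number, with general bounds and results for
special families such as regular trees and grids. Ba\v{s}i\'c et
al.~\cite{Basic} suggest further study of expected capture times under limited
visibility. If the evader is blind as well, one unit needs only $O(n\log n)$
expected rounds on any graph~\cite{Adler}.

Bonato et al.~\cite{BPPR} capture a visible robber on a planar graph by placing
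$12\sqrt n$ cops on successive separators. Their strategy needs $O(\log n)$ bits
about the robber, so guessing them gives polynomial expected time. A
deterministic blind pursuer needs $\Omega(\sqrt n)$ units on the square grid,
even if his units can jump~\cite{AFGP}. We know of no earlier bound for all
planar graphs in which the team size and the logarithm of the expected capture
time are both $n^{o(1)}$.

We use three known ideas. Guessing the missing information and repeating is
standard in randomized pursuit~\cite{IKK,IK}. Following the evader's shadow on a
shortest path, and shrinking her territory with such paths, is due to Aigner and
Fromme~\cite{AF}. Separators made of shortest paths go back to Lipton and
Tarjan~\cite{LT}; see~\cite{Thorup}, and~\cite{Eppstein} for surfaces. Games with
occasional observations were considered by Clarke~\cite{Clarke}.

\section{Game with few looks}\label{sec:looks}
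In each round, the evader and all units simultaneously move to a neighboring
vertex or wait. She is captured when she shares a vertex with a unit. She knows
the pursuer's strategy and all past positions, but not his private random
choices. A \emph{geodesic} is a shortest path in $G$. Logarithms are binary. We
may assume that $G$ has Euler genus exactly $g$, and we fix a cellular
embedding in a surface of that Euler genus.

We first give the pursuer a limited sensor. A \emph{strategy with $q$ looks} is a
deterministic strategy that may ask for the evader's current vertex at most $q$
times, in rounds of its choice.

\begin{lemma}\label{lem:blind}
Suppose that $N$ units starting at a vertex $y$ have a strategy with $q$ looks
that captures every evader within $T$ rounds. Then $N$ blind units achieve
expected capture time at most $(T+n)n^q$ from any position.
\end{lemma}
\begin{proof}
The pursuer plays in epochs of $T+n$ rounds. He gathers his units at $y$, draws
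$q$ independent uniform vertices, and uses them as the answers to his looks. If
the answers become inconsistent, he waits. Fix the past and the evader's random
choices. Truthful answers would then produce one particular play, which ends in
capture. With probability at least $n^{-q}$ the drawn vertices agree with the
answers in that play, and then that play occurs. \qed
\end{proof}

\begin{theorem}\label{thm:looks}
Let $G$ be as in Theorem~\ref{thm:main}, let $r\ge2$ be an integer and let
$M\ge4$ be a power of two. Put
\[
\kappa=r\log M,\qquad K=M^r/4,\qquad d=\lceil\log n/\log K\rceil .
\]
There is a number $A=M^4\kappa^{O(r)}\log^2n$ such that $A^{d+1}$ units starting
at one vertex capture every evader within $O(Kn\log n)$ rounds, using at most
$KA^{d+1}$ looks.
\end{theorem}

\begin{proof}[of Theorem~\ref{thm:main}]
We may assume that $n$ is large. Given $L$, choose
$r=\lceil\sqrt{L/\log L}\,\rceil$ and $\log M=\lceil L/r\rceil$. Then
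$L\le\kappa\le2L$ and
\[
\log A=O\bigl(\sqrt{L\log L}+\log\log n\bigr),\qquad d=O(1+(\log n)/L).
\]
For (a), take $L=(\log n)^{2/3}(\log\log n)^{1/3}$, so that
$KA^{d+1}=2^{O(L)}$. For (b), take $L=(\varepsilon/4)\log n$, so that
$K\le n^{\varepsilon/2}$ and $d=O(1)$. In both cases apply
Lemma~\ref{lem:blind}. \qed
\end{proof}

The rest of the paper proves Theorem~\ref{thm:looks}.

\subsection{Seals and tokens}
\begin{definition}
A \emph{$(k,q)$-seal at scale $b$} assigns to every geodesic $P$ with at most $b$
edges, and to either end of $P$, a strategy with $q$ looks for $k$ units that
start at that end in round $0$. The strategy must ensure that an evader who is on
$P$ in some round of $[2b,4b]$ is captured in that round or earlier.
\end{definition}

There is a $(2,0)$-seal at scale $1$, since two units can occupy $P$. To pass
from scale $b$ to scale $Kb$, we treat a group of $k$ units as a \emph{token}
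that can be used once.

In the resulting \emph{token game}, times and distances are divided by $b$. We
write $\rho$ for the scaled distance and $x_\tau$ for the evader's position at
time $\tau\in\frac1b\mathbb Z$. Times denoted by other letters are integers. A
\emph{segment} is a geodesic of scaled length at most $1$, possibly a single
vertex. At each time $t$ the pursuer looks at $x_t$, may spend some tokens, and
then moves each remaining token a distance of at most $1$. A token spent at time
$t$ at an end of a segment \emph{seals} that segment during $[t+2,t+4]$.

An evader who stands on a sealed segment has been captured. \emph{All statements
about the token game therefore assume that she has not yet stood on one.}

\begin{definition}
A path $P$ is \emph{covered at time $t$} if every vertex of $P$ within distance
$3$ of $x_t$ lies on a segment on which a token is spent at time $t$.
\end{definition}

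If $P$ is covered at time $t$, the evader is not on $P$ during $[t+2,t+3]$.
Covering is free when $\rho(x_t,P)>3$. Spending tokens at every step would seal
a path of length $K$ with order $K$ tokens. Our aim is to use far fewer.

\subsection{Separating with geodesics}
The first of the following two facts is known~\cite{LT,Thorup,Eppstein}. The
Appendix proves both.

\begin{lemma}\label{lem:sep}
For every vertex $y$ and vertex set $R$, there are at most $2g+3$ geodesics from
$y$ whose deletion leaves no component with more than $|R|/2$ vertices of $R$.
\end{lemma}

\begin{lemma}\label{lem:cut}
Let $B$ be a ball with center $y$, let $U$ be a connected vertex set disjoint from
$B$, and let $z\notin U\cup B$. There are at most $2g+2$ geodesics from $y$ inside
$B$ whose union meets every walk in $G-U$ that starts at a vertex of $B$ adjacent
to $U$ and ends at $z$.
\end{lemma}

\section{Covering a path during one lap}\label{sec:lap}
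The evader's \emph{loss} between times $s\le t$ is
$\delta(s,t)=t-s-\rho(x_s,x_t)$, and likewise for fractional times. It is
nonnegative, and $\delta(s,t')\ge\delta(s,t)+\delta(t,t')$ for $s\le t\le t'$. A
\emph{lap} that begins at time $s$ consists of the integer times $t\ge s$ with
$\delta(s,t)\le1$. The next lap begins at the first integer time at which this
fails.

This section concerns a single lap. Call one of its times $0$ and put
$f(v)=\rho(x_0,v)$. From then until the last time of the lap,
\begin{equation}\label{eq:run}
\tau-1\le f(x_\tau)\le\tau .
\end{equation}
We use the parameters
\[
h=4\kappa+7,\quad \beta=3h,\quad D=30\beta,\quad
\lambda_j=(j+2)MD,\quad \Lambda=\lambda_r .
\]
Note that $\Lambda\ge16D$. The recursion below creates paths that are not
geodesics, so we work with a larger class of paths.

\begin{definition}
A \emph{fence} is a simple path $F$, written as a concatenation of segments
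$S_{i_0},\dots,S_{i_1}$, such that $|f(p)-i|\le\beta$ for every vertex $p$ of
$S_i$. We write $F_i$ for the first vertex of $S_i$ and $z$ for the last vertex of
$F$.
\end{definition}

The \emph{height} of a vertex $v$ is $\hgt(v)=\rho(v,F)$. Fix a shortest path from
$v$ to $F$, called the \emph{connector} of $v$. Its end on $F$ is the \emph{foot}
of $v$. Since $f$ is $1$-Lipschitz,
\begin{equation}\label{eq:index}
|f(v)-t|\le1\ \text{ and }\ \rho(v,S_i)\le\beta
\quad\Longrightarrow\quad |i-t|\le2\beta+1 .
\end{equation}
If $\hgt(x_t)\le3$, the \emph{exit} at time $t$ is the walk that follows the
connector of $x_t$ and then follows $F$ to $z$. The foot lies on a segment of index
at least $t-4-\beta$, so
\begin{equation}\label{eq:exit}
f\ge t-4-2\beta\quad\text{on the exit at time }t .
\end{equation}

A token \emph{runs on $F$ with lead $\lambda$} if it is at $F_{t+\lambda}$ at each
time $t$ for which $t+\lambda$ is an index of $F$. It can reduce its lead by
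waiting. An \emph{escort of strength $E$} consists of $E$ tokens running with lead
$\lambda$ for each integer $\lambda\in[-D,D]$. By~\eqref{eq:index}, an escort can
cover $F$ at any given time by spending at most one token of each lead.

\begin{theorem}\label{thm:fence}
There are numbers $E=O(M^2\kappa^5)$ and $C_0\le\dots\le C_r=M^3\kappa^{O(r)}$ with
the following property for $0\le j\le r$. Suppose that at a time $t_0\ge0$ a fence
$F$ has an escort of strength $(j+1)E$. If $t_0+\Lambda\le i_1$, suppose also that a
\emph{crew} of $C_j$ tokens stands at $F_{t_0+\lambda}$, where
$\lambda_j\le\lambda\le\Lambda$. Then these tokens can cover $F$ at every time of the
lap in $[t_0,t_0+M^j]$.
\end{theorem}

The escort can pay for a few visits of the evader to $F$. Two devices stop her
from making many. A \emph{gate} cuts her off if she is near $F$ at a time chosen in
advance. A \emph{roof} follows a route by which she could leave $F$ and return. If
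she comes near $F$ beneath it, the problem reduces to a shorter time interval.

\subsection{Gates and roofs}
\begin{lemma}\label{lem:gate}
Let $t$ be an index of $F$ with $D\le t\le i_1-\Lambda$. Then $O(\beta^2)$ tokens
that are at $F_t$ at time $t-D$ can ensure the following: if $\hgt(x_t)\le\beta$,
then $\hgt(x_{t'})>3$ at every time $t'>t+D$ of the lap.
\end{lemma}

We call this a \emph{gate for time $t$}, and say that it \emph{closes} if
$\hgt(x_t)\le\beta$. Its tokens are taken from those of the escort that have lead $D$.

To define roofs, fix a number $m>2\Lambda$. Let $s\ge0$ be a time with
$\hgt(x_s)\le h$, let $\eta\le h-4$, and let $2\Lambda<\mu\le m$.

\begin{definition}
An \emph{$(s,\eta,\mu)$-flight} is a sequence of vertices $w_a,\dots,w_c$, with
consecutive ones at distance at most $1$, such that
\begin{enumerate}
\item $s+2\Lambda<a<s+\mu+D$, \ $\mu/2-D\le c-a\le m$, \ and $c\le i_1-\Lambda$;
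\item $|f(w_t)-t|\le1$ and $\hgt(w_t)>1$ for $a\le t\le c$;
\item $\hgt(w_a)\le\eta$, \ $\hgt(w_c)\le\eta+4$, \ and $\hgt(w_t)>\eta+4$ for
$a+D\le t<c$.
\end{enumerate}
\end{definition}

Join consecutive vertices of a flight by segments, and add the connectors of $w_a$
and $w_c$. The resulting walk meets $F$ only in its ends $u$ and $v$.
By~\eqref{eq:index}, the foot of $x_s$, the vertex $u$ and the vertex $v$ are distinct
and appear on $F$ in this order. Erase the loops of the walk by always leaving a vertex
at its last occurrence. The remaining path $\Gamma$ is the \emph{roof} of the flight.

\begin{lemma}\label{lem:roof}
The roof $\Gamma$ is a fence with indices $a-h,\dots,c+h-1$. Tokens that at time $s$
run on $F$ with a lead $\lambda\in[2D,\Lambda]$ can form an escort of $\Gamma$.
Alternatively, they can run on $\Gamma$ with lead $\lambda-4\beta$ and, before time
$c$, resume running on $F$ with lead $\lambda-8\beta$.
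\end{lemma}

Let $Z$ be the cycle formed by $\Gamma$ and the part of $F$ between $u$ and $v$.
By~\eqref{eq:index},
\begin{equation}\label{eq:range}
a-4\beta\le f\le c+4\beta\quad\text{on }Z .
\end{equation}
In particular $z\notin Z$. The path $F$ has two sides, because it has a disc
neighborhood in the surface. Divide the interval $(s+2\Lambda,s+\mu+D)$ into four
equal blocks. The \emph{type} of a flight consists of the block containing $a$, the
side of $F$ on which $\Gamma$ leaves $u$, and the $\mathbb Z_2$-homology class of
$Z$. There are at most $2^{g+3}$ types.

For each type that occurs, choose a flight with the smallest starting time $a_1$ and a
flight with the largest starting time $a_2$. These form a \emph{pair}. We denote their
end times by $c_1,c_2$, their roofs by $\Gamma_1,\Gamma_2$ and their cycles by
$Z_1,Z_2$. The pursuer can determine all pairs at time $s$. A pair \emph{encloses} the
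evader at a time $t\in[a_1-D,a_2]$ if $\rho(x_t,\Gamma_1\cup\Gamma_2)>3$ and the
vertices $x_t$ and $z$ lie in different components of $G-V(Z_1\cup Z_2)$.

\begin{lemma}\label{lem:enclose}
Suppose that the evader's positions $x_a,\dots,x_c$ in the lap form an
$(s,\eta,\mu)$-flight, and consider the pair of the same type. Then either $a$ is
within $2D$ of $a_1$ or $a_2$, or the pair encloses her at some time $t\le a$.
\end{lemma}

\subsection{The covering strategy}
\begin{proof}[of Theorem~\ref{thm:fence}]
We use induction on $j$. If $M^j\le4M\Lambda$, the escort covers $F$ at every step.
This includes $j=0$. Otherwise put $m=M^{j-1}/2>2\Lambda$. By~\eqref{eq:index}, there
are at most $2\Lambda$ times $t>i_1-\Lambda$ with $\hgt(x_t)\le3$, and the escort covers
$F$ at those times. The following procedure handles the times up to
$\min\{t_0+M^j,i_1-\Lambda\}$, and builds no gates for later times.

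\smallskip\noindent\emph{The procedure.}
Put $h_i=4i+3$ and $m_i=m/2^i$. Whenever $\hgt(x_t)\le3$ and no \emph{attempt} is in
progress, an attempt begins, with stage $0$ starting at $s_0=t$. Stage $i$ starts at a
time $s_i$ with $\hgt(x_{s_i})\le h_i$, and the pursuer acts as follows.
\begin{enumerate}
\item The escort covers $F$ during $[s_i,s_i+D]$.
\item He builds a gate for every time in $[s_i+D,s_i+2\Lambda]$.
\item If $m_i>2\Lambda$, he chooses the pairs of $(s_i,h_{i+1},m_i)$-flights. For each
pair, he builds a gate for every time within $2D$ of $a_1$ or $a_2$. Along each of its
two roofs he sends an escort of strength $jE$ and a \emph{subcrew} of $C_{j-1}$ tokens.
\end{enumerate}
Stage $i+1$ starts at the first time $s_{i+1}\in[s_i+D,s_i+m]$ with
$\hgt(x_{s_{i+1}})\le h_{i+1}$. If there is no such time, the attempt ends at $s_i+m$.
Actions scheduled in a stage are carried out even after that stage ends. The whole
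procedure \emph{stops} as soon as a gate closes or a chosen pair encloses the evader.

Before the stop, every time with $\hgt(x_t)\le3$ lies in some interval $[s_i,s_i+D]$,
so $F$ is covered. Attempts begin at least $m$ apart, so there are at most
$2M+1\le3M$ of them.

\smallskip\noindent\emph{The number of stages.}
We claim that if stage $i+1$ starts and the procedure has not stopped, then
\begin{equation}\label{eq:stage}
s_i+2\Lambda<s_{i+1}\le s_i+m_i .
\end{equation}
This implies $m_i>2\Lambda$, and hence $i+1<\kappa$. So an attempt has at most $\kappa$
stages, and every height threshold used is at most $h_{\kappa+1}=h$.

We prove the claim by induction on $i$. The first inequality holds because otherwise a
gate from step 2 would close at time $s_{i+1}$. The second holds for $i=0$ by
definition. Suppose that $i\ge1$ and $s_{i+1}>s_i+m_i$. Put $c=s_{i+1}$, and let $a$ be
the last time in $[s_i,s_i+D]$ with $\hgt(x_a)\le h_i$. The height exceeds $h_{i+1}$ at
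all integer times in $[s_i+D,c)$, so $a<s_i+D$. It exceeds $h_i$ at the integer times in
$(a,c)$, and therefore exceeds $1$ at $a$ and $c$ too. Also $m_{i-1}/2-D<c-a\le m$.
Together with~\eqref{eq:stage} for $i-1$, this shows that $x_a,\dots,x_c$ is an
$(s_{i-1},h_i,m_{i-1})$-flight. By Lemma~\ref{lem:enclose}, a gate from stage $i-1$
closed at time $a$, or a pair enclosed her by then. This contradiction proves the claim.

\smallskip\noindent\emph{Supplying the roofs.}
An attempt uses at most $J=2^{g+4}\kappa$ roofs. Divide the crew into $3MJ$ future
escorts of strength $jE$, four sets of $J$ subcrews, and one subcrew reserved for $F$.
All of them run on $F$ until they are needed. Each roof receives a new escort.
Successive attempts use the four sets of subcrews in cyclic order.

By~\eqref{eq:stage}, $s_i+m_i\le s_0+2m$. Hence every flight chosen in an attempt ends
before $s_0+3m+D<s_0+4m$. By Lemma~\ref{lem:roof}, its subcrew is back on $F$ before that
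set is used again. A subcrew loses a lead of at most $3M\cdot8\beta\le MD$ in total.
Its lead therefore stays in $[\lambda_{j-1},\Lambda]$, both on $F$ and on the roofs.

\smallskip\noindent\emph{After the stop.}
If the gate for time $t$ closes, its tokens complete their task and the escort covers
$F$ until $t+D$. By Lemma~\ref{lem:gate}, nothing more is needed.

Suppose instead that a pair encloses the evader at time $t$. Put
$X=V(Z_1\cup Z_2)$ and $c^*=\max\{c_1,c_2\}$. Apply the induction hypothesis to $F$
from time $t$, using the reserved subcrew and the remaining escort. For $e=1,2$, apply it
to $\Gamma_e$ from time $t_e=\max\{t,a_e-D\}$. Until then, the tokens sent to $\Gamma_e$
continue as planned. The hypothesis requires a crew only if $t_e+\Lambda$ is at most the
last index of $\Gamma_e$, and in that case the subcrew is on $\Gamma_e$ at time $t_e$.
All three applications last at least until $c^*+D$, because
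\[
c^*+D-(a_1-D)\le m/4+m+2D\le M^{j-1}.
\]

The evader now avoids $X$ for the rest of the lap. The fence $F$ is covered from time
$t-2$ to $c^*+D$. Her distance from $\Gamma_e$ exceeds $3$ during $[t,t_e]$, by the
definition of enclosure or by~\eqref{eq:run} and~\eqref{eq:range}, and $\Gamma_e$ is
covered from $t_e$ to $c^*+D$. After $c^*+D$, her value of $f$ is too large for $X$. She
therefore stays separated from $z$ by $X$. By~\eqref{eq:exit} and~\eqref{eq:range}, an
exit at a time after $c^*+D$ would avoid $X$. So her height exceeds $3$ at all such times,
and $F$ is covered for free.

\smallskip\noindent\emph{Counting.}
Outside the recursive applications, the escort covers $F$ at $O(M\kappa\Lambda)$ times
and supplies $O(M\kappa\Lambda)$ gates. This uses strength at most
$E=O(M\kappa\Lambda\beta^2)=O(M^2\kappa^5)$, which leaves $jE$ as required. For the crew
we may take $C_0=0$ and
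\[
C_j=(4J+1)C_{j-1}+3MJ(2D+1)jE=O(\kappa)\,C_{j-1}+O(M^3\kappa^8).
\]
Hence $C_r=M^3\kappa^{O(r)}$. \qed
\end{proof}

\section{Induction on the scale}\label{sec:scale}
We cover a geodesic for several laps by using new tokens in each lap. A \emph{pack}
consists of the tokens for two escorts of strength $(r+1)E$ and two crews of size $C_r$,
one of each for either direction. It has $M^3\kappa^{O(r)}$ tokens.

\begin{lemma}\label{lem:wall}
Let $P$ be a geodesic from $y$ whose length, rounded up, is $\ell$. Let $\nu$ packs be at
$y$ at time $s$. Call $P$ \emph{ready} from the first time $t>s$ with
\[
t-s\ge\min\{\ell,\ \rho(y,x_{t-1})+\Lambda\}.
\]
Starting at any time when $P$ is ready, the packs can cover $P$ during $\nu$ consecutive
laps, up to time $s+M^r$. Moreover, further tokens starting at $y$ at time $s$ can stay
within distance $8$ of $x_t$ whenever $P$ is ready and $\rho(x_t,P)\le3$.
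\end{lemma}

It remains to limit the number of laps. The pursuer does so by following the evader and
using her losses to shrink her territory.

\begin{theorem}\label{thm:step}
There is a number $A_0=M^4\kappa^{O(r)}\log^2n$ such that a $(k,q)$-seal at scale $b$ in
$G$ yields an $(A_0k,\,5K+A_0q)$-seal at scale $Kb$.
\end{theorem}
\begin{proof}
We play the token game at scale $b$ from time $0$ to time $4K=M^r$, with all tokens
starting at an end of a geodesic $P$ of length at most $K$. It suffices to cover $P$ at all
times in $[K,4K]$ with $A_0$ tokens. Indeed, the evader then cannot be on $P$ during
$[2K,4K]$. The token game uses at most $5K$ looks, and each spent token uses at most $q$.

Put $\nu=2\Lambda(\lfloor\log n\rfloor+1)$ and assign $\nu$ packs to $P$. The other tokens
form the \emph{reserve} and move as in the last sentence of Lemma~\ref{lem:wall}. The path
$P$ is ready by time $K$. No token is spent until the first time $t^*\ge K$ with
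$\rho(x_{t^*},P)\le3$. From $t^*$ on, we count laps and cover $P$ by
Lemma~\ref{lem:wall}. The reserve goes to $x_{t^*}$ and then follows the observed positions,
so that it is at $x_{t-8}$ at each time $t\ge t^*+8$.

Divide the time from $s_1=t^*+8$ on into phases, and let $R_0=V(G)$. Phase $i$ begins at time
$s_i$, with the reserve at $y_i=x_{s_i-8}$. Apply Lemma~\ref{lem:sep} to $y_i$ and $R_{i-1}$,
and give each resulting geodesic $\nu$ packs from the reserve. All these geodesics are ready
at the first time $t>s_i$ with
\begin{equation}\label{eq:phase}
t-s_i\ge\rho(y_i,x_{t-1})+\Lambda .
\end{equation}
Cover them from then on, and put $s_{i+1}=t+2$. As long as at most $\nu$ laps have begun, the
evader is confined from time $s_{i+1}$ on to one component $R_i$ of the graph obtained by
deleting the geodesics of phases $1,\dots,i$. We have $R_i\subseteq R_{i-1}$ and
$1\le|R_i|\le|R_{i-1}|/2$. So at most $\lfloor\log n\rfloor+1$ phases begin.

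If~\eqref{eq:phase} fails at a time $t>s_i$, then $\rho(y_i,x_{s_i})\le8$ gives
$\delta(s_i,t-1)<\Lambda+7$. The loss between the beginnings of consecutive laps exceeds $1$.
By superadditivity, at most $\Lambda+12$ laps begin in a phase, whether or not it is completed.
The number of laps begun is thus at most
$8+(\lfloor\log n\rfloor+1)(\Lambda+12)<\nu$, so the packs never run out.

We have used $O(\log n)$ geodesics with $\nu$ packs each. Since $\Lambda=O(M\kappa^2)$, this
amounts to $M^4\kappa^{O(r)}\log^2n$ tokens. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:looks}]
Apply Theorem~\ref{thm:step} $d$ times to the seal at scale $1$. This gives a
$(2A_0^d,\,5KA_0^d)$-seal at scale $b=K^d$, where $n\le b<Kn$. At this scale every geodesic is
a segment.

Keep all tokens at the starting vertex $y$ and let $R_0=V(G)$. At time $2(i-1)$, apply
Lemma~\ref{lem:sep} to $y$ and $R_{i-1}$. From then on, spend one token per step on each of the
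resulting geodesics. From time $2i$ on, the evader is confined to a set $R_i$ of at most $n/2^i$
vertices, which the look at time $2i$ identifies. She is therefore captured by time
$2\log n+2$, after $O(\log^2n)$ tokens have been spent. Take $A$ to be a sufficiently large
constant multiple of $A_0+\log^2n$. \qed
\end{proof}

\section{Conclusion}
On a connected graph of bounded genus where waiting is allowed, $n^{o(1)}$ units capture an
equally fast evader after observing her $n^{o(1)}$ times. By guessing these observations, a team
without sensors captures a fully informed evader in expected time $\exp(n^{o(1)})$. This gives a
guarantee for the game of~\cite{HB} that holds on the whole class and at every belief.

The result is asymptotic, and its constants are large. We have not proved a matching lower bound.
Two questions seem natural. Do $n^{\varepsilon}$ blind units achieve polynomial expected time on
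all planar graphs, for every fixed $\varepsilon>0$? Does Theorem~\ref{thm:main} extend to every
proper minor-closed class? The embedding enters our proof only through
Lemmas~\ref{lem:sep}, \ref{lem:cut} and~\ref{lem:enclose}.

\newpage
\appendix
\section*{APPENDIX}
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:sep}}
Triangulate the surface by putting a new vertex in each face and joining it to all corners of that
face. Extend a breadth-first tree of $G$ rooted at $y$ to a spanning tree $Y$ in which the new vertices
are leaves. The duals of the edges outside $Y$ contain a spanning tree $Y^*$ of the dual graph. By
Euler's formula, exactly $g$ edges are used by neither tree.

Assign each vertex of $R$ to an incident triangle. Choose a triangle $\Delta$ such that each component
of $Y^*-\Delta$ is assigned at most $|R|/2$ vertices. Delete the paths in $Y$ from $y$ to the corners of
$\Delta$ and to the ends of the $g$ unused edges. Restricted to $G$, these are at most $2g+3$ geodesics.

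Let $Q$ be a component of $Y^*-\Delta$. The edges with exactly one side in $Q$ form a subgraph with even
degrees. It is the sum modulo $2$ of the fundamental cycles of its edges outside $Y$. Each such edge is
unused or belongs to $\Delta$, so all vertices of this subgraph have been deleted. Hence, if a remaining
vertex is incident with a triangle of $Q$, then all triangles around it belong to $Q$, and the same holds
for its remaining neighbors. No remaining vertex is incident with $\Delta$. So the vertices of $R$ in any
remaining component are all assigned to a single $Q$. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}
Let $W$ be the set of vertices of $B$ adjacent to $U$, and let $Y$ be a breadth-first tree of $B$ rooted
at $y$. Its root paths are geodesics of $G$. If $|W|\le1$, take the root path to the vertex of $W$, if
there is one.

Otherwise contract $U$ to a vertex $u$. Let $Y'$ be the smallest subtree of $Y$ containing $W$. Let $H$
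consist of $Y'$, the vertex $u$, and one edge from $u$ to each vertex of $W$. The vertex $z$ lies in a
region $\Phi$ of the complement of $H$ in the surface. On any walk from $W$ to $z$ that avoids $U$, the last
vertex belonging to $H$ lies on the boundary of $\Phi$ and differs from $u$.

Since $H$ has $|W|-2$ more edges than vertices, Euler's inequality shows that it has at least $|W|-g$
regions. Every vertex of $H$ has degree at least $2$, so boundary walks never backtrack. As $H-u$ is a tree,
each boundary walk passes through $u$, and between consecutive visits to $u$ it follows a path of $Y'$. Thus
every region uses at least two of the $2|W|$ sides of the edges at $u$. It follows that $\Phi$ uses at most
\[
2|W|-2(|W|-g-1)=2g+2
\]
of them. Take the root paths to the ends of these edges in $W$. Their union contains the tree path between
any two such ends, and hence every boundary vertex of $\Phi$ other than $u$. \qed

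\subsection{Proof of Lemma~\ref{lem:gate}}
Let $y=F_t$ and let $B$ be the ball of radius $10\beta$ around $y$. On $B$ we have $|f-t|\le11\beta$, so
$x_0\notin B$. Let $U$ be the component of $x_0$ in the subgraph induced by
\[
\{v\notin B: f(v)\le t-2\beta\}.
\]
Since $f(z)\ge t+\Lambda-\beta$, we have $z\notin U\cup B$. Take the geodesics of Lemma~\ref{lem:cut} and
cut each into at most $10\beta$ segments. The tokens reach these segments by time $t-20\beta$, and
$O(\beta^2)$ tokens seal all of them throughout $[t-12\beta,t+12\beta]$. By~\eqref{eq:run}, the evader is
outside $B$ at all other times from $0$ to the end of the lap. So she does not touch these geodesics.

Suppose that $\hgt(x_t)\le\beta$. By~\eqref{eq:index}, $\rho(x_t,y)\le3\beta+2\le4\beta$, so she is in $B$
throughout $[t-4\beta,t]$. After time $t$, her value of $f$ exceeds $t-2\beta$. Her last visit to $U$ therefore
occurs before $t-4\beta$. The next vertex $w$ of her walk is adjacent to $U$, lies outside $U$, and has
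$f(w)\le t-4\beta$. Hence $w\in B$.

If $\hgt(x_{t'})\le3$ at a time $t'>t+D$ of the lap, the exit at $t'$ avoids $U\cup B$ by~\eqref{eq:exit}. Her
walk from $w$ to $x_{t'}$, followed by this exit, reaches $z$ while avoiding both $U$ and the geodesics. This
contradicts Lemma~\ref{lem:cut}. \qed

\subsection{Proof of Lemma~\ref{lem:roof}}
Before erasing loops, give index $t$ to the segment from $w_t$ to $w_{t+1}$. On it, $|f-t|\le2$. Each connector
has length at most $h$. Cut the two connectors into $h$ segments each, with indices $a-h,\dots,a-1$ and
$c,\dots,c+h-1$. On these segments, $f$ differs from the index by at most $2h+1\le\beta$.

The erasure keeps edges in their original order. Since each segment is a simple path, the edges kept from it
are consecutive and again form a segment. If no edge of the segment of index $i$ is kept, replace it by the
vertex at which the erasure passes over it. That vertex occurs in the walk at an index at most $i$ and at an
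index at least $i$, so it satisfies $|f-i|\le\beta$. Thus $\Gamma$ is a fence.

By~\eqref{eq:index}, $u$ lies on a segment of $F$ whose index is within $2\beta+1$ of $a$. This index exceeds
$s+\Lambda$, so the tokens have not reached it at time $s$. They arrive at $u$ by time $a+2\beta+2-\lambda$, which
is at least $\lambda-4\beta\ge D$ steps before $a-h$. By waiting at $u$, they can run on $\Gamma$ with any lead up
to $\lambda-4\beta$. In particular, they can form an escort.

With lead $\lambda'=\lambda-4\beta$, they reach $v$ at time $c+h-\lambda'$. One step later they can be at a vertex
$F_i$ with $|i-c|\le2\beta+1$. Their lead on $F$ is then at least $\lambda'-2\beta-h-2\ge\lambda-8\beta$. They wait
until time $i-(\lambda-8\beta)<c$ and resume running. \qed

\subsection{Proof of Lemma~\ref{lem:enclose}}
Assume that $a_1+2D<a<a_2-2D$. Let $u_e$ and $v_e$ be the ends of $\Gamma_e$. Let $p$ and $u$ be the feet of $x_s$
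and $x_a$, and put $X=V(Z_1\cup Z_2)$. Since $a_2-a_1\le\mu/4$, both $c_1$ and $c_2$ are at least
$a_2+\mu/4-D>a_2+2D$. By~\eqref{eq:index}, the vertices $p,u_1,u$ are distinct and appear on $F$ in this order, and
$u_2,v_1,v_2$ all come after $u$.

We first locate the evader at two times. On the connector of $x_s$, and on her walk from $x_s$ to $x_{a_1-D}$, we
have $f\le a_1-D$. By~\eqref{eq:range}, the vertex $x_{a_1-D}$ is at distance more than $3$ from $X$ and is joined
to $p$ in $G-X$.

Next, let $w$ be a vertex on the connector of $x_a$ or within distance $3$ of $x_a$. Then $|f(w)-a|\le\beta$ and
$\hgt(w)\le\eta+3$. The bound on $f$ excludes $w$ from $\Gamma_2$ and from the two connectors of the first flight.
If $w$ were on that flight's segment of index $t$, then $|t-a|\le\beta+2$, and so $a_1+D\le t<c_1$. This would give
$\hgt(w)>\eta+3$. Hence $\rho(x_a,\Gamma_1\cup\Gamma_2)>3$, and the connector of $x_a$ meets $X$ only in $u$.

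The cycles $Z_1$ and $Z_2$ are homologous modulo $2$. We can therefore color the faces of $G$ with two colors so
that the color changes exactly across the edges of their symmetric difference. All faces around a vertex outside
$X$ have the same color, and we give the vertex that color. This color is constant on each component of $G-X$.

Travel beside $F$ from $p$ to the last edge of the connector of $x_a$, on the side given by the common type. The
roofs meet this part of $F$ only at $u_1$. So we cross exactly one edge of the symmetric difference, namely the first
edge of $\Gamma_1$. Thus $p$ and $x_a$ have different colors, and so do $x_{a_1-D}$ and $x_a$. One of these two
vertices differs in color from $z$. The pair encloses the evader at the corresponding time. \qed

\subsection{Proof of Lemma~\ref{lem:wall}}
Let $P_i$ be the vertex of $P$ at distance $i$ from $y$ for $0\le i<\ell$, and let $P_\ell$ be its last vertex.
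Following~\cite{AF}, define the evader's shadow by $\sigma_t=\min\{\ell,\lfloor\rho(y,x_t)\rfloor\}$. It changes by at
most $1$ per step. Give each token an integer offset $\lambda$. The escorts use the offsets in $[-D,D]$, the two crews of
a pack use $\Lambda$ and $-\Lambda$, and the further tokens use $0$. At time $t>s$, an unused token stands at $P_i$, where
\[
i=\min\bigl\{t-s,\ \ell,\ \max\{0,\sigma_{t-1}+\lambda\}\bigr\}.
\]
This index is known at time $t-1$ and changes by at most $1$ per step, so the motion is feasible. Once $P$ is ready, the
term $t-s$ can be omitted from the minimum at all later times.

Suppose that $P$ is ready and that some $p\in P$ is within distance $3$ of $x_t$. Put $\sigma=\sigma_{t-1}$. Then
$|\rho(y,p)-\rho(y,x_{t-1})|\le4$, so $\rho(p,P_\sigma)\le5$ and $\rho(x_t,P_\sigma)\le8$. This proves the last assertion.

In each lap to be covered, wait for the first such time and call it $0$. The two parts of $P$ starting at $P_\sigma$ are
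fences, with $F_i=P_{\sigma+i}$ and $F_i=P_{\sigma-i}$ for $i\ge0$, respectively, and with a single vertex as the last
segment. Indeed, $|f-i|\le9\le\beta$ on the segment of index $i$. An unused pack supplies an escort and a crew of lead
$\Lambda$ for each of the two fences. Its tokens of nonnegative lead are already in position, and those of negative lead
reach $P_\sigma$ in time. By Theorem~\ref{thm:fence} with $j=r$, both fences are covered for the rest of the lap, up to the
stated time limit. Each lap uses at most one pack. \qed

\end{document}
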